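\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\m}{\mathsf{m}}
\newcommand{\SSM}{\mathrm{SSM}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\cmp}{cmp}

\title{The Strongly Stable Matching Problem with Arbitrary Local Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a two-sided market with ties has a strongly stable matching can be
decided in polynomial time. Kamiyama showed that this question becomes
NP-complete when some hospitals close if they are left unmatched. We ask which
other changes in the behaviour of individual agents have this effect. Fix any
finite set of local stability rules, each of fixed degree, and let agents
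following these rules join ordinary agents with ties on both sides. We give
three explicit conditions on the rules: a law of demand, invariance under a
meet, a join or a median, and $\Delta$-matroid exchange within ties. If one of
them fails, the existence problem is NP-complete. If all of them hold, it
reduces to the Boolean edge CSP with $\Delta$-matroid constraints. This gives a
P versus NP-complete dichotomy whenever each rule has capacity one, has no ties,
or has ties that preserve the parity of the number of partners. Closures have a
special place in the classification, since every violation of the law of demand
simulates one. Our algorithm also decides strong stability in polynomial time
for the hospitals/residents problem with ties on both sides, arbitrary upper
quotas, and lower quotas at most two.
\end{abstract}

\section{Introduction}

We study matchings between doctors and hospitals in the model of Gale and
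Shapley~\cite{GS}, with ties allowed. A matching is strongly stable if no
unmatched pair can deviate so that one member gains and the other does not lose.
Such a matching need not exist, and Irving~\cite{Irving} showed how to decide
its existence in polynomial time.

Many variants of this problem change only the rule by which a single agent
accepts an outcome. Their complexity has been determined one at a time, and the
answers are hard to predict. Capacities keep the problem tractable~\cite{IMS}.
Partial orders are tractable on one side~\cite{CJ} and hard on two~\cite{IMS}.
For strict preferences, lower quota two is tractable~\cite{BH} and lower quota
three is hard~\cite{BFIM}. Our starting point is a particularly small change,
introduced by Kamiyama~\cite{Closures}: some hospitals \emph{close} when they
are unmatched, and then cannot block. He proved that this already makes the
problem NP-complete.

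In this paper, we treat all local changes at once. A \emph{rule} is a table
saying which sets of partners an agent accepts, given the attitudes of its other
neighbours. We assume no underlying preference, substitutability or rationality.
For a finite set $\Gamma$ of rules, $\SSM(\Gamma)$ is the existence problem for
markets consisting of ordinary agents with ties and agents with rules from
$\Gamma$. We obtain the following results.

First, we give three conditions that can be checked directly on the tables, and
prove that $\SSM(\Gamma)$ is NP-complete if any of them fails
(Theorem~\ref{thm:main}). The first condition is an ordinal law of demand. Every
rule violating it can be combined with ordinary agents to behave like an agent
with a closure, so Kamiyama's example is the general form of this obstruction.

Second, we give one algorithm for all $\Gamma$ satisfying the three conditions.
It calls a problem without preferences, the Boolean edge CSP with
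$\Delta$-matroid constraints. Together with the algorithm of Kazda, Kolmogorov
and Rol\'inek~\cite{KKR} for even $\Delta$-matroids, this yields a P versus
NP-complete dichotomy when each rule has capacity one, has no ties, or has
parity-preserving ties (Corollary~\ref{cor:dichotomy}). In particular, all
finite sets of one-to-one rules and of single-valued choice functions are
classified. For the other $\Gamma$, the only missing ingredient is the edge CSP
for general $\Delta$-matroids. We do not solve that problem, and we show that it
is a special case of ours.

Third, the algorithm does not need bounded degrees. We use it to decide strong
stability in polynomial time when preferences have ties on both sides and
hospitals have lower quotas at most two (Theorem~\ref{thm:quota}). The case of
strict preferences is a theorem of Boehmer and Heeger~\cite{BH}, which answered
a question of Bir\'o, Fleiner, Irving and Manlove~\cite{BFIM}.

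The classification also explains why efficient algorithms in this area come with
the same structural theorems. Unless $\mathrm{P}=\mathrm{NP}$, every tractable
$\SSM(\Gamma)$ has a rural hospitals theorem for its ordinary agents, and its
solutions admit meets, joins or medians (Corollary~\ref{cor:structure}).

\paragraph{Related work.}
Manlove~\cite{Manlove} proved that strongly stable matchings form a lattice up
to indifference. Polynomial-time algorithms are also known for
roommates~\cite{Scott,Kunysz16} and under matroid constraints~\cite{Matroid}.
Cseh and Heeger~\cite{CH} proved hardness in the presence of free edges.

The closest general theory is that of network stability, due to
Subramanian~\cite{Subramanian}, Mayr and Subramanian~\cite{MS}, and
Feder~\cite{Feder95}. It shows that gates with fan-out cause hardness, while
fixed points of nonexpansive networks have a median structure and can be found
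efficiently. Our law of demand is a relative of nonexpansiveness. The gates of
that theory are total single-valued functions, which suits strict preferences.
Our rules are relations, and the meet and join cases are additional tractable
classes.

Our hardness proof uses the theorem of Schaefer~\cite{Schaefer}. The role of
$\Delta$-matroids in constraint problems without fan-out was discovered by
Feder~\cite{Feder01}, and Lemma~\ref{lem:delta} adapts his idea.

Lemma~\ref{lem:conservation} abstracts the self-duality of the stable matching
linear program, found by Roth, Rothblum and Vande Vate~\cite{RRV} and used for
strong stability by Kunysz~\cite{Kunysz18}. Abeledo and Blum~\cite{AB} and
Kamiyama~\cite{RoommatesLP} solved roommates problems by repeated linear
programming. Applying an operation to independent samples from a fractional
solution is a standard device for valued constraint problems~\cite{KTZ}.

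\section{Problem Formulation}
\label{sec:formulation}

Write $[r]=\{1,\dots,r\}$, and let $\mathbf 1[\cdot]$ be the indicator of a
statement. Let $G=(D,H;E)$ be a bipartite graph between doctors and hospitals,
possibly with parallel edges. Let $E(v)$ be the set of edges at a vertex $v$.
Put $\varepsilon=1$ for a hospital and $\varepsilon=-1$ for a doctor.

Each edge receives a \emph{state} in $\Sigma=\{\m,+,0,-\}$. The state $\m$ means
that the edge is matched. The other three states are \emph{unmatched}, and
record why the edge does not block. The state $+$ means that the doctor strictly
declines it, $-$ means that the hospital strictly declines it, and $0$ means
that neither strictly wants it. The \emph{sign} of a state is given by $s(+)=1$,
$s(-)=-1$ and $s(\m)=s(0)=0$. For a tuple $t$ of states, $s(t)$ is its vector of
signs, $X(t)$ is the set of coordinates with state $\m$, and $x(t)$ is the
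indicator vector of $X(t)$.

A \emph{rule} consists of a side (doctor or hospital), a finite set $J$ of
\emph{ports}, and a set $R\subseteq\Sigma^J$. Our only requirement is that a
tuple stays in $R$ when an unmatched entry is replaced by an unmatched entry
with a larger value of $\varepsilon s$. That is, a loss of interest by a
neighbour never creates an objection. An \emph{instance} assigns to each vertex
$v$ a rule $R_v$ of its side with port set $E(v)$. A \emph{solution} is a tuple
$t\in\Sigma^E$ whose restriction $t|_v$ to $E(v)$ lies in $R_v$ for every $v$.

Let $\succsim$ be a weak order on $J\cup\{\emptyset\}$ in which $\emptyset$ is
strictly worst. Let $\cmp(e,f)$ be $1$, $0$ or $-1$ according as $e\succ f$,
$e\sim f$ or $e\prec f$. Fix a capacity $c\ge1$. If $|X(t)|=c$, the
\emph{threshold} $\tau(t)$ is a worst element of $X(t)$. If $|X(t)|<c$, it is
$\emptyset$. The \emph{quota rule} consists of the tuples $t$ such that
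\[
|X(t)|\le c,\qquad
\varepsilon s(t_e)\ge\cmp(e,\tau(t))\quad\text{for all }e\notin X(t).
\]
An agent is \emph{ordinary} if it follows a quota rule with $c=1$. An unmatched
edge between ordinary agents can be given a state exactly when the two values of
$\cmp$ have sum at most zero. Otherwise we say that it \emph{blocks}. Hence, if
all agents are ordinary, the sets $X(t)$ of the solutions are exactly the
strongly stable matchings. Notice that an ordinary agent incident to an edge of
sign zero must be matched.

A hospital with a closure~\cite{Closures} follows the ordinary rule enlarged by
all tuples with $X(t)=\emptyset$. A hospital with a choice function $C$ accepts
$t$ when $C(X(t))=X(t)$ and $t_e=+$ for every $e\notin X(t)$ with
$e\in C(X(t)\cup\{e\})$.

For a finite set $\Gamma$ of rules, $\SSM(\Gamma)$ is the following problem.
Given an instance in which every agent is ordinary, of any degree, or follows a
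copy of a rule in $\Gamma$, decide whether there is a solution. This problem is
in NP.

\subsection{The three conditions}

For tuples $t,u$ on the same ports, define
\[
q(t,u)=\sum_{e\in X(t)}s(u_e)+\sum_{e\in X(u)}s(t_e)
=-\langle x(t)-x(u),\,s(t)-s(u)\rangle .
\]
The pair is \emph{tight} if $q(t,u)=0$. A triple is tight if all its pairs are.
For a triple of tuples, let $n(a,b,c)$ be the number of ports whose three
entries are $a,b,c$ in some order, and define
\[
\kappa=n(\m,-,-)-n(\m,+,-)-n(\m,\m,+)-\tfrac12\,n(\m,0,+).
\]

We use three operations on states. The \emph{meet} $a\wedge b$ returns an
argument of smallest sign, the \emph{join} $a\vee b$ one of largest sign, and
the \emph{median} $\med(a,b,c)$ one of median sign. If several arguments
qualify, the first is returned. The operations act on tuples coordinatewise.

For a rule $R$ and a sign vector $\sigma$, the family
$R[\sigma]=\{X(t): t\in R,\ s(t)=\sigma\}$ is called a \emph{tie system} of $R$.
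A family $\mathcal F$ of sets, possibly empty, is a \emph{$\Delta$-matroid} if
for all $A,B\in\mathcal F$ and $a\in A\triangle B$ there is $b\in A\triangle B$,
possibly $b=a$, with $A\triangle\{a,b\}\in\mathcal F$. A family is \emph{even}
if the sizes of its members have the same parity.

Our conditions on $\Gamma$ are the following.
\begin{description}
\item[(C1)] (Law of demand.) We have $\varepsilon q(t,u)\ge0$ for every
$R\in\Gamma$ and all $t,u\in R$.
\item[(C2)] At least one of the following statements holds.
\begin{description}
\item[($\wedge$)] Every $R\in\Gamma$ contains $t\wedge u$ for all tight pairs
$t,u\in R$.
\item[($\vee$)] Every $R\in\Gamma$ contains $t\vee u$ for all tight pairs
$t,u\in R$.
\item[($\med$)] There is $\lambda\in\{-1,0,1\}$ such that, for every
$R\in\Gamma$, every tight triple in $R$ satisfies
$\lambda\varepsilon\kappa\ge0$, and has its median in $R$ if equality holds.
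\end{description}
\item[(C3)] Every tie system of every $R\in\Gamma$ is a $\Delta$-matroid.
\end{description}
For $\lambda=0$, the statement ($\med$) simply asks for the medians of all tight
triples. All three conditions can be tested in time polynomial in the size of
the tables.

The \emph{$\Delta$-matroid edge CSP} asks whether a system of Boolean
constraints is satisfiable, where each constraint is a $\Delta$-matroid given as
a list and each variable occurs in at most two constraints.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of rules.
\begin{description}
\item[(i)] If $\Gamma$ violates one of {\rm (C1)--(C3)}, then $\SSM(\Gamma)$ is
NP-complete, even on simple graphs.
\item[(ii)] If $\Gamma$ satisfies {\rm (C1)--(C3)}, then $\SSM(\Gamma)$ can be
solved in polynomial time with an oracle for the $\Delta$-matroid edge CSP. No
oracle is needed if every tie system is a coordinate projection of an even
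$\Delta$-matroid.
\end{description}
\end{theorem}

A rule has \emph{capacity one} if $|X(t)|\le1$ for all its tuples. It is
\emph{tie-free} if an entry $0$ can always be replaced by any unmatched entry
without leaving the rule. Rules given by choice functions are tie-free. A rule
is \emph{parity-preserving} if all its tie systems are even.

\begin{corollary}\label{cor:dichotomy}
Assume that each rule in the finite set $\Gamma$ has capacity one, is tie-free,
or is parity-preserving. Then $\SSM(\Gamma)$ is in {\rm P} if {\rm (C1)--(C3)}
hold, and is NP-complete otherwise.
\end{corollary}
\begin{proof}
Assume (C1)--(C3). A tie system of a parity-preserving rule is an even
$\Delta$-matroid. A family of sets of size at most one is a projection of a
family of singletons, which is an even $\Delta$-matroid. Finally, let
$A,B\in R[\sigma]$ for a tie-free rule $R$. In the two corresponding tuples,
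replace every entry $0$ by the state of sign $-\varepsilon$. The resulting pair
has $\varepsilon q=-|A\triangle B|$, so (C1) gives $A=B$. Thus $R[\sigma]$ has
at most one member. Theorem~\ref{thm:main} now applies.
\end{proof}

\section{Useful Lemmas}

Let $r\in\{2,3\}$, and let $t^1,\dots,t^r$ be tuples on the same ports. For a
port $e$, let $P_e$, $Z_e$ and $N_e$ be the sets of indices $i$ for which
$s(t^i_e)$ is $1$, $0$ and $-1$, respectively. Let $M_e\subseteq Z_e$ be the set
of indices with $t^i_e=\m$. For $j\in[r-1]$, define
\[
\Phi_j=\sum_{e:\,M_e\ne\emptyset}\frac{|M_e|}{|Z_e|}
\Bigl(\mathbf 1\bigl[|P_e|+|Z_e|=j\bigr]-\mathbf 1\bigl[|P_e|=j\bigr]\Bigr).
\]
Comparing the contributions of a single port gives
\begin{equation}\label{eq:phi}
\Phi_1=-q(t^1,t^2)\quad(r=2),\qquad\quad
\Phi_1=\kappa,\quad
\Phi_1+\Phi_2=-\tfrac12\sum_{i<j}q(t^i,t^j)\quad(r=3).
\end{equation}

Exchanging doctors with hospitals and $+$ with $-$ negates $\varepsilon$ and
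$q$. It exchanges meets with joins, preserves medians, and turns $\Phi_j$ into
$-\Phi_{r-j}$. We refer to this as \emph{symmetry}.

\begin{lemma}\label{lem:quota}
A quota rule satisfies {\rm (C1)}, and the two tuples of a tight pair have
equally many matched ports. The meet and the join of a tight pair, and the
median of a tight triple, belong to the rule and have the same matched set as
one of the arguments. If $c=1$, then $\kappa=0$ for every tight triple.
\end{lemma}
\begin{proof}
By symmetry, consider a hospital. Let $t,u$ belong to the rule, with
$\tau(t)\succsim\tau(u)$. Put $A=X(t)$ and $B=X(u)$. Then
\[
q(t,u)=\sum_{e\in A\setminus B}s(u_e)+\sum_{e\in B\setminus A}s(t_e).
\]
If $\tau(t)\succ\tau(u)$, then $|A|=c$ and every term of the first sum is $1$.
Hence $q\ge|A|-|B|\ge0$. Tightness forces $|A|=|B|$, and forces every term of
the second sum to be $-1$. If $\tau(t)\sim\tau(u)$, all terms are nonnegative,
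and tightness forces them to be zero. In that case either $|A|=|B|=c$, or both
thresholds are $\emptyset$ and $A=B$. This proves the first assertion. It also
shows that a tight pair, in either order, satisfies
\begin{equation}\label{eq:tight}
e\in X(t)\setminus X(u)\quad\Longrightarrow\quad s(u_e)=\cmp(\tau(t),\tau(u)).
\end{equation}

Let $t^1,\dots,t^r$ be pairwise tight, with thresholds $\tau_1,\dots,\tau_r$.
Let $w$ be the result of the operation that selects the $k$th largest sign. Let
$i$ be the first index such that $\tau_i$ is tied with the $k$th worst
threshold.

Suppose that $e$ is matched in some $t^l$. By \eqref{eq:tight},
$\tau_j\precsim\tau_{j'}$ implies $s(t^j_e)\ge s(t^{j'}_e)$. Hence
$s(w_e)=s(t^i_e)$. If $j<i$ and $s(t^j_e)=s(t^i_e)$, then $t^j_e=t^i_e$.
Indeed, otherwise these entries are $\m$ and $0$, and \eqref{eq:tight} gives
$\tau_j\sim\tau_i$, contrary to the choice of $i$. Thus $w_e=t^i_e$.

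If $e$ is matched in no $t^l$, then $w_e$ is unmatched. Its sign is at least the
$k$th largest of the numbers $\cmp(e,\tau_j)$, which is $\cmp(e,\tau_i)$.
Therefore $X(w)=X(t^i)$, and $w$ belongs to the rule.

Let $c=1$ and $r=3$. If no port is matched, then $\kappa=0$. Otherwise
$X(t^j)=\{\tau_j\}$ for all $j$. Consider an indifference class containing some
$\tau_j$. By \eqref{eq:tight}, the ports $\tau_j$ in this class have the same
sets $P$ and $Z$: the indices whose thresholds are below the class and in the
class, respectively. Their sets $M_e$ partition $Z$. So the class contributes
$\mathbf 1[|P|+|Z|=1]-\mathbf 1[|P|=1]$ to $\Phi_1$. From the worst class to the
best, these contributions telescope to zero.
\end{proof}

Thus adding ordinary agents to $\Gamma$ preserves (C1) and each of the three
statements in (C2).

\begin{lemma}\label{lem:conservation}
Assume that the rules of an instance satisfy {\rm (C1)}. For each vertex $v$,
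let $p_v$ be a probability distribution on $R_v$. Assume that the two ends of
each edge induce the same distribution on its state. Then any two tuples in the
support of $p_v$ are tight. If the rules also satisfy {\rm (C2)} for an
operation $O$, then $O$ maps tuples in the support of $p_v$ into $R_v$.
\end{lemma}
\begin{proof}
At each vertex $v$, draw independent samples from $p_v$. Both $q$ and $\kappa$
are sums over ports of a function of the entries at that port. The entries of an
edge have the same joint distribution at both ends, and the ends have opposite
values of $\varepsilon$. Therefore
\[
\sum_v\varepsilon_v\,\mathbb E_{p_v}[q]=0,\qquad
\sum_v\varepsilon_v\,\mathbb E_{p_v}[\kappa]=0 .
\]
By (C1), the first equation forces every pair in every support to be tight. This
also settles the cases ($\wedge$) and ($\vee$). In the case ($\med$), every
sampled triple is now tight, and so satisfies $\lambda\varepsilon\kappa\ge0$.
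The second equation forces equality, so its median lies in $R_v$.
\end{proof}

The uniform distribution on a few solutions satisfies the assumption of this
lemma. In particular, under (C1), any two solutions are tight at every vertex.

\section{Hardness}

In this section, we prove Theorem~\ref{thm:main}(i).

\subsection{Reading signs}

The \emph{bits} of an edge $e$ in a tuple $t$ are $\mathbf 1[s(t_e)\ge0]$ and
$\mathbf 1[s(t_e)\ge1]$. On bits, the meet, the join and the median act as AND,
OR and majority, respectively.

\begin{lemma}\label{lem:reading}
Suppose that we are given an instance of $\SSM(\Gamma)$, some implications
between bits, and prescribed values for some bits. In polynomial time, we can
construct an instance of $\SSM(\Gamma)$ on a simple graph that has a solution if
and only if the given instance has a solution meeting these requirements.
\end{lemma}
\begin{proof}
An isolated edge between two ordinary agents is always matched, so it supplies a
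true bit and a false bit. Hence it suffices to treat implications.

We first replace every edge $e=(d,h)$ by a three-level version of the edge
gadget of Cechl\'arov\'a and Fleiner~\cite{CF}. Take ordinary doctors $a_i$ and
ordinary hospitals $b_i$ for $i\in\mathbb Z_3$, with all nine edges. The
\emph{level} of $(a_i,b_j)$ is the element of $\{-1,0,1\}$ congruent to $j-i$.
Add edges $e'=(d,b_0)$ and $e''=(a_0,h)$ of level $0$, which take the place of
$e$ at $d$ and $h$. The new doctors prefer higher levels, the new hospitals
prefer lower levels, and equal levels are tied.

Each of the six agents is the unique first choice of another one, so all six are
matched in every solution. Hence $e'$ is matched if and only if $e''$ is, and in
that case we regard them as the edge $(a_0,b_0)$. A perfect matching of the six
agents uses either one level or all three. In the latter case, the doctor at
level $-1$ and the hospital at level $1$ block. So the gadget uses a single
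level $\sigma_e$, and then no internal edge blocks.

If $e'$ and $e''$ are matched, then $\sigma_e=0$. Otherwise, the gadget requires
exactly that the sign of $e'$ be at least $\sigma_e$ and that the sign of $e''$
be at most $\sigma_e$. By the defining property of rules, both signs can then be
changed to $\sigma_e$. Thus the solutions of the two instances correspond, and
$\sigma_e$ is the sign of $e$.

Now consider an implication from $\sigma_e\ge\theta$ to $\sigma_f\ge\theta'$,
where $\theta,\theta'\in\{0,1\}$. Let $b$ be the hospital $b_0$ of $e$, and let
$a$ be the doctor $a_0$ of $f$. Add an ordinary doctor $a'$, an ordinary
hospital $b'$, two parallel edges $g,g'$ between them, and edges $p=(a,b')$ and
$p'=(a',b)$. Give $p$ level $\theta'-\frac12$ at $a$, and give $p'$ level
$\theta-\frac12$ at $b$. The new preferences are
\[
a'\colon g\succ p'\succ g',\qquad b'\colon g'\succ p\sim g .
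\]
Both $a'$ and $b'$ must be matched, and $g$ blocks if they are matched by $p'$
and $p$. Hence $g$ or $g'$ is matched, and the analysis of the edge gadgets
remains valid. Matching $g$ creates no blocking edge exactly when $a$ declines
$p$, that is, when $\sigma_f\ge\theta'$. Matching $g'$ creates no blocking edge
exactly when $b$ declines $p'$, that is, when $\sigma_e<\theta$. This enforces
the implication.

Finally, replacing the edges $g,g'$ by edge gadgets makes the graph simple.
\end{proof}

Call $O\in\{\wedge,\vee,\med\}$ \emph{admissible} if, in every instance of
$\SSM(\Gamma)$, applying $O$ to solutions gives a tuple with the same signs as
some solution.

\begin{lemma}\label{lem:schaefer}
If no operation is admissible, then $\SSM(\Gamma)$ is NP-hard on simple graphs.
\end{lemma}
\begin{proof}
The bit vectors of the solutions of an instance form a Boolean relation. By
assumption, there are three fixed instances whose relations are not preserved by
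AND, OR and majority, respectively. Add to these relations the two constants and
implication, which is not affine. The resulting language lies in none of the six
tractable classes of Schaefer~\cite{Schaefer}, so its satisfiability problem is
NP-complete. Given a formula over this language, take a disjoint copy of the
appropriate instance for each constraint, and identify the occurrences of each
variable by implications. A variable occurring only in implications and
constants can be represented by a nonconstant bit of a further copy. Now apply
Lemma~\ref{lem:reading}.
\end{proof}

\subsection{Consequences of an admissible operation}

Admissibility concerns whole instances, whereas (C1) and (C2) concern single
rules. To pass from one to the other, we must place prescribed tuples of a rule
into solutions of one instance. This is not always possible, and the quantities
$\Phi_j$ measure the obstruction.

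An \emph{$r$-item} $(R;t^1,\dots,t^r)$ consists of a rule $R\in\Gamma$ and $r$
of its tuples. Its \emph{charge} is $\varepsilon(\Phi_1,\dots,\Phi_{r-1})$. The
next lemma is proved in Section~\ref{sec:completion}.

\begin{lemma}\label{lem:completion}
The following statements hold.
\begin{description}
\item[(i)] If {\rm (C1)} fails, then some instance of $\SSM(\Gamma)$ has an
ordinary agent of degree one that is matched in one solution and unmatched in
another.
\item[(ii)] Assume {\rm (C1)}, and let $O$ be an admissible operation of arity
$r$. Let $(R;t^1,\dots,t^r)$ belong to a finite list of $r$-items with total
charge zero. Then there is a random tuple $u\in R$ that always has the signs of
$O(t^1,\dots,t^r)$, is always tight with every $t^i$, and satisfies
$\Pr[u_e=\m]=|M_e|/|Z_e|$ at every port $e$ of sign zero.
\end{description}
\end{lemma}

To the agent in (i), the rest of the instance is indistinguishable from a single
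partner with a closure. The next proof exploits this with a gadget similar to
the clause gadget of~\cite{Closures}.

\begin{lemma}\label{lem:C1}
If some operation is admissible, then {\rm (C1)} holds.
\end{lemma}
\begin{proof}
Suppose that (C1) fails. By symmetry, let the agent in
Lemma~\ref{lem:completion}(i) be a doctor. Take three copies of that instance,
with doctors $d_1,d_2,d_3$ and their edges $e_1,e_2,e_3$. Add an ordinary
hospital $h$ as the second choice of each $d_i$. Add an ordinary doctor $d_0$
who is indifferent between $h$ and a new ordinary hospital $h_0$ of degree one.
Let $h$ be indifferent among its four doctors.

As before, $d_i$ allows only the states $\m$ and $-$ on $e_i$. Every solution
matches $d_0$ to $h_0$, since otherwise this edge blocks. Then $h$ must be
matched to some $d_i$ with $i\ge1$, since otherwise $(d_0,h)$ blocks. The other
two doctors $d_j$ must be matched by $e_j$, since otherwise $(d_j,h)$ blocks.
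Each of the three choices of $i$ extends to a solution.

Hence the sign vectors of solutions on $(e_1,e_2,e_3)$ are exactly the
permutations of $(-1,0,0)$. This set is preserved by none of minimum, maximum
and median.
\end{proof}

For tuples $t,u$, define $t\lhd u=\med(u,t,t)$. This tuple has the signs of $t$.
It is obtained from $t$ by copying the entries of $u$ at the ports where both
signs are zero.

\begin{lemma}\label{lem:C2}
If an operation is admissible, then the corresponding statement of {\rm (C2)}
holds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:C1}, (C1) holds. Let $t,t'\in R$ be tight, where $R\in\Gamma$.
Let $L$ be the set of ports with $\{t_e,t'_e\}=\{\m,0\}$. Given a tuple $w$ of
sign zero on $L$, let $U(w)$ be the set of tuples of $R$ that have the signs of
$w$ and agree with $w$ outside $L$. The ports in $L$ contribute nothing to
$q(u,t)$ or $q(u,t')$ for $u\in U(w)$. So both values are constant on $U(w)$.

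Assume that the meet is admissible, and put $w=t\wedge t'$. By \eqref{eq:phi},
the item $(R;t,t')$ has charge zero. Outside $L$, the probabilities in
Lemma~\ref{lem:completion}(ii) are $0$ or $1$. Hence that lemma gives a member
of $U(w)$ that is tight with $t$. Choose $u\in U(w)$ disagreeing with $w$ at as
few ports as possible. We have $t\wedge u=w$, and the ports of disagreement are
exactly those with $\{t_e,u_e\}=\{\m,0\}$. Apply the lemma to $(R;t,u)$. It
gives a random member of $U(w)$ that creates no disagreement and removes each
existing one with probability $1/2$. By minimality, $u=w$. The proof for the
join is identical.

Assume now that the median is admissible. We first show that $w=t\lhd t'$ lies
in $R$. Since $t\in U(w)$, we can choose $u\in U(w)$ with the fewest
disagreements with $w$, and $u$ is tight with $t'$. The definition of $\kappa$
gives
\[
\kappa(t',u,u)+\kappa(u,t',t')=-q(u,t')=0 .
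\]
By \eqref{eq:phi}, the items $(R;t',u,u)$ and $(R;u,t',t')$ have total charge
zero. Apply Lemma~\ref{lem:completion}(ii) to the first of them. It gives a
random member of $U(w)$ that creates no disagreement and removes each existing
one with probability $1/3$. Thus $u=w$, as claimed.

If $\varepsilon\kappa$ takes both positive and negative values on tight triples
of rules in $\Gamma$, put $\lambda=0$. Otherwise choose $\lambda=\pm1$ so that
$\lambda\varepsilon\kappa\ge0$ on all of them. Let $t^1,t^2,t^3\in R$ be a tight
triple with $\lambda\varepsilon\kappa=0$. It belongs to a list of total charge
zero: if $\kappa=0$, take it alone, and otherwise take suitable numbers of
copies of it and of a tight triple for which $\varepsilon\kappa$ has the
opposite sign. So Lemma~\ref{lem:completion}(ii) gives $u\in R$ that has the
median signs and is tight with every $t^j$.

By the claim, $u\lhd t^i$ and $t^i\lhd u$ lie in $R$. At each port, their
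entries are a rearrangement of $u_e$ and $t^i_e$. Hence
\[
q(u\lhd t^i,t^j)+q(t^i\lhd u,t^j)=q(u,t^j)+q(t^i,t^j)=0 .
\]
By (C1), both terms on the left vanish, so $u\lhd t^i$ is again tight with every
$t^j$. Repeating this argument, we obtain
$\med(t^1,t^2,t^3)=((u\lhd t^3)\lhd t^2)\lhd t^1\in R$.
\end{proof}

These lemmas give the following interpretation of the conditions.

\begin{corollary}\label{cor:structure}
Condition {\rm (C1)} holds if and only if, in every instance of $\SSM(\Gamma)$,
all solutions match the same ordinary agents. Conditions {\rm (C1)} and
{\rm (C2)} hold together if and only if one of $\wedge,\vee,\med$ preserves the
set of solutions of every instance.
\end{corollary}
\begin{proof}
Both ``only if'' parts follow from Lemmas~\ref{lem:quota}
and~\ref{lem:conservation}. The first ``if'' part is
Lemma~\ref{lem:completion}(i). The second follows from Lemmas~\ref{lem:C1}
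and~\ref{lem:C2}.
\end{proof}

\subsection{Tie systems}

\begin{lemma}\label{lem:delta}
If {\rm (C3)} fails, then $\SSM(\Gamma)$ is NP-hard on simple graphs.
\end{lemma}
\begin{proof}
By symmetry, let $R$ be a hospital rule such that $R[\sigma]$ is not a
$\Delta$-matroid. Choose a violation $(A,B,a)$ of the exchange property with
$|A\triangle B|$ minimum. Then $|A\triangle B|\ge3$, so we can fix distinct
ports $b,c\in(A\triangle B)\setminus\{a\}$. Say that a set $A'\in R[\sigma]$
\emph{flips} the ports in $A\triangle A'$. If $A'$ flips $a$ and no port outside
$A\triangle B$, then $(A,A',a)$ is also a violation, and so $A'=B$.

We reduce from $(3,\mathrm B2)$-{\sc sat}, which is NP-complete~\cite{BKS}. In
this problem, each clause has three literals, and each variable has two positive
and two negative occurrences. For each of the $n$ occurrences, create a
\emph{main} hospital and a \emph{spare} hospital, both with rule $R$. By
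Lemma~\ref{lem:reading}, we may prescribe the signs $\sigma$ at these hospitals
and the sign zero on all other edges. Attach to each port of nonzero sign an
ordinary doctor who prefers a new ordinary hospital of degree one. Such a doctor
allows every unmatched state on that port.

Partition the ports of sign zero into groups with the following requirements.
\begin{itemize}
\item Each copy of a port outside $A\triangle B$ forms a group and is not
flipped.
\item For each clause, the $a$-ports of its three main hospitals form a group,
and at least one of them is flipped.
\item For each variable, let $h_1,h_2$ and $\bar h_1,\bar h_2$ be the main
hospitals of its positive and negative occurrences. For $i\in[2]$, the $b$-ports
of $h_i,\bar h_i$ form a group, and so do the $c$-ports of $h_i,\bar h_{3-i}$.
At most one port in each of these groups is flipped.
\item Each remaining port forms a group with no requirement.
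\end{itemize}
A group $C$ consists of copies of one port. Hence its requirement says that the
number of its matched ports lies in an interval
$[l_C,u_C]\subseteq[0,|C|]$.

All further agents are ordinary and indifferent among their edges. Attach a new
doctor to every port of $C$. Join all these doctors to $|C|-u_C$ new hospitals,
and to $u_C-l_C$ further hospitals called \emph{optional}. Finally, add
$\max\{0,\,n(|A|+|B|)-\sum_Cl_C\}$ \emph{pool} doctors, each adjacent to all
optional hospitals.

In a solution with the prescribed signs, all these agents are matched, so every
group meets its requirement. Hence each clause has a main hospital that flips
$a$, and thus uses $B$. Two main hospitals of complementary literals share a
group of $b$-ports or $c$-ports, so they cannot both use $B$. The formula is
therefore satisfiable.

Conversely, take a satisfying assignment. Let a main hospital use $B$ if its
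literal is true and $A$ otherwise, and let its spare use the other set. All
requirements hold, and exactly $n(|A|+|B|)$ ports are matched. Match the
remaining doctors of each group to its hospitals, using the optional ones last.
Exactly $n(|A|+|B|)-\sum_Cl_C$ optional hospitals remain, and the pool doctors
fill them. This gives a solution with the prescribed signs.
\end{proof}

Lemmas~\ref{lem:schaefer}, \ref{lem:C1}, \ref{lem:C2} and~\ref{lem:delta} prove
Theorem~\ref{thm:main}(i).

\section{Tractable Rules}
\label{sec:algorithm}

In this section, we consider an instance whose rules satisfy (C1), and satisfy
(C2) for an operation $O$. We do not bound the degrees. Encode a tuple by its
indicator vector in $\{0,1\}^{E(v)\times\Sigma}$, and let $Q_v$ be the convex
hull of $R_v$. We assume that linear functions can be optimized over $Q_v$ in
polynomial time. This holds for a fixed rule. It also holds for an ordinary
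agent, because the unmatched entries can be chosen independently once the
matched edge is fixed.

The algorithm maintains a set $K\subseteq E$ of edges that have nonzero sign in
every solution. Define
\[
Q(K)=\{y\in\mathbb R^{E\times\Sigma}:\ y|_v\in Q_v\text{ for all }v,\ \
y(e,\m)=y(e,0)=0\text{ for all }e\in K\}.
\]
Every solution lies in $Q(K)$. Suppose that $Q(K)\ne\emptyset$, and let $y$ be a
point in its relative interior. Let $F_v$ be the smallest face of $Q_v$
containing $y|_v$, and let $T_v\subseteq R_v$ be the set of tuples on $F_v$. By
the choice of $y$, every point of $Q(K)$ restricts to a point of $F_v$. In
particular, every solution restricts to a tuple of $T_v$.

We use the ellipsoid method in the following form~\cite[Chapter~6]{GLS}. For
rational polytopes of polynomial facet complexity, separation and linear
optimization are polynomial-time equivalent, and either one yields the affine
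hull and a relative interior point. Thus we can find $y$. The affine hull of
$F_v$ equals that of $Q_v\cap(2y|_v-Q_v)$, so we can also separate and optimize
over $F_v$. In particular, we can test whether $T_v$ contains a tuple with
prescribed entries.

\begin{lemma}\label{lem:support}
Every $T_v$ is preserved by $O$.
\end{lemma}
\begin{proof}
The point $y|_v$ lies in the relative interior of $F_v$. Hence it is the mean of
a distribution $p_v$ with support $T_v$. Apply $O$ to independent samples from
$p_v$, and let $p'_v$ be the distribution of the result. By
Lemma~\ref{lem:conservation}, $p'_v$ is supported on $R_v$.

Since $O$ acts coordinatewise, the distributions $p'_v$ agree on every edge.
Since $O$ returns one of its arguments, they give no edge of $K$ the sign zero.
Their means therefore form a point of $Q(K)$. So the mean of $p'_v$ lies on the
face $F_v$, and its support is contained in $T_v$.
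\end{proof}

For $\sigma\in\{-1,0,1\}^E$, let $T_v^\sigma$ be the set of tuples in $T_v$ with
signs $\sigma|_v$. Call $\sigma$ \emph{good} if, for every $v$, the set
$T_v^\sigma$ is nonempty and contains $t\lhd u$ for all $t\in T_v^\sigma$ and
$u\in T_v$.

\begin{lemma}\label{lem:good}
In polynomial time, we can find a good sign vector or conclude that there is no
solution.
\end{lemma}
\begin{proof}
Let $O$ be the meet. The states of an edge $e$ that occur in $T_v$ are the
states $a$ with $y(e,a)>0$, so they are the same at both ends. Let $\sigma_e$ be
their smallest sign. The meet of all tuples of $T_v$, in any order, lies in
$T_v^\sigma$. For $t\in T_v^\sigma$ and $u\in T_v$, we have
$t\lhd u=u\wedge t$. Hence $\sigma$ is good. For the join, take the largest
signs.

Let $O$ be the median. The bit vectors of $T_v$ are preserved by majority. Such
a relation is defined by the clauses of at most two literals that it
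satisfies~\cite{Schaefer}. Compute these clauses for all $v$, and solve the
resulting $2$-{\sc sat} formula. If it is unsatisfiable, there is no solution.
Otherwise we obtain $\sigma$ such that every $T_v^\sigma$ is nonempty. It is
good because $t\lhd u=\med(u,t,t)$.
\end{proof}

Fix a good $\sigma$, and let $E_0=\{e:\sigma_e=0\}$. Call $W\subseteq E_0$
\emph{consistent} if there are tuples $t^v\in T_v^\sigma$, one for each vertex,
such that the two ends of every edge in $W$ give it the same state. The empty
set is consistent, and so is every subset of a consistent set. If $E_0$ is
consistent, the tuples form a solution.

The next lemma replaces the deletion of Hall violators
in~\cite{Irving,Closures}. It parallels the fact that a minimally unsatisfiable
formula has no nontrivial autarky~\cite{Kullmann}.

\begin{lemma}\label{lem:minimal}
If $W$ is an inclusion-wise minimal inconsistent set, then every edge of $W$ has
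nonzero sign in every solution.
\end{lemma}
\begin{proof}
Suppose that a solution $u$ gives $e\in W$ the sign zero. Choose tuples $t^v$
showing that $W\setminus\{e\}$ is consistent. Since $\sigma$ is good, the tuples
$t^v\lhd u|_v$ lie in $T_v^\sigma$. They still agree on $W\setminus\{e\}$,
because $\lhd$ acts coordinatewise. Both ends of $e$ now have the entry $u_e$.
Hence $W$ is consistent, a contradiction.
\end{proof}

\begin{algorithm}[h]
Set $K:=\emptyset$.\\
\While{$Q(K)\ne\emptyset$}{
Apply Lemma~\ref{lem:good}. If it finds no good vector, return {\bf No}.\\
If $E_0$ is consistent, return the corresponding solution.\\
Find a minimal inconsistent set $W\subseteq E_0$, and set $K:=K\cup W$.
}
Return {\bf No}.
\caption{Algorithm under (C1) and (C2)}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:algorithm}
Algorithm~\ref{alg:main} is correct. It runs in polynomial time, apart from
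polynomially many consistency tests.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:minimal} maintains the defining property of $K$, so both kinds of
output are correct. The set $W$ is nonempty, and it is disjoint from the
previous $K$ because $E_0$ is. Hence there are at most $|E|+1$ iterations. A
minimal inconsistent set is found by trying to delete the edges of $E_0$ one at
a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
It remains to implement the consistency test. The family
$\mathcal F_v=\{X(t):t\in T_v^\sigma\}$ can be listed in polynomial time, since
either $R_v\in\Gamma$ or all its members have size at most one. It is the vertex
set of a face of the convex hull of $R_v[\sigma|_v]$. The vertex set of a face
of a $\Delta$-matroid polytope is a $\Delta$-matroid (see~\cite{BGW,Vallee}).
For an ordinary agent, $\mathcal F_v$ is $\{\emptyset\}$ or a family of
singletons.

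Give each edge of $W$ one Boolean variable, shared by its ends. Give each edge
of $E_0\setminus W$ a separate variable at each end. Then $W$ is consistent if
and only if the constraints $\mathcal F_v$ are satisfiable. This is an instance
of the $\Delta$-matroid edge CSP. A satisfying assignment can be found by fixing
the variables one at a time.

Suppose that the tie systems are projections of even $\Delta$-matroids. The
preimage of $\mathcal F_v$ is a face of such a $\Delta$-matroid, and hence is an
even $\Delta$-matroid. Use it as the constraint, with new variables for the
additional coordinates. Take two copies of the system, and identify the two
copies of every variable that occurs only once. This preserves satisfiability,
and now each variable occurs exactly twice. Such systems of listed even
$\Delta$-matroids can be solved in polynomial time~\cite[Theorem~21]{KKR}.
\end{proof}

\subsection{Relations to existing models}

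A hospital of degree one with a closure accepts both $(\m)$ and $(-)$. A
hospital with three ports and lower quota three accepts both $(\m,\m,\m)$ and
$(-,-,+)$. In both cases $q=-1$, so (C1) fails.

Consider a choice function $C$ such that $C(B)\subseteq A\subseteq B$ implies
$C(A)=C(B)$. Suppose that it violates the law of aggregate demand, that is,
$|C(B)|<|C(A)|$ for some $A\subseteq B$. Let $t$ match $C(B)$, with $-$ on
$B\setminus C(B)$ and $+$ elsewhere. Let $u$ match $C(A)$, with $+$ elsewhere.
Then $q(t,u)=|C(B)|-|C(A)|<0$. Thus every such choice function, substitutable or
not, makes the problem NP-complete.

Next, replace $\cmp$ in the ordinary hospital rule by any antisymmetric
comparison of ports. Condition (C1) still holds. The join of a tight pair is
obtained from one of the two tuples by raising unmatched entries, so ($\vee$)
holds. This accounts for the tractable case of Cseh and Juhos~\cite{CJ}.

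Finally, the oracle problem in Theorem~\ref{thm:main}(ii) is a special case of
our problem. Turn each member $\mathcal F$ of a finite set of $\Delta$-matroids
into the hospital rule consisting of the tuples with $X(t)\in\mathcal F$ and no
entry $-$. Represent a variable by a doctor with the rule
$\{(\m,\m)\}\cup\{0,-\}^2$. The solutions are then the satisfying assignments of
the edge CSP. These rules satisfy (C1), since no port contributes negatively to
$\varepsilon q$. They satisfy (C2), since $X(t\wedge u)=X(t)$ for a tight pair.
They satisfy (C3), since their tie systems are faces of $\Delta$-matroids.

\section{Lower Quotas}

We now consider the model of~\cite{BFIM} with ties on both sides. The graph is
simple, the doctors are ordinary, and each hospital $h$ has quotas
$1\le\ell_h\le c_h$. A hospital is either \emph{closed}, with no doctor, or
\emph{open}, with between $\ell_h$ and $c_h$ doctors. A matching is
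\emph{strongly stable} if neither of the following exists.
\begin{itemize}
\item An unmatched edge $(d,h)$, with $h$ open, such that both ends weakly gain
and at least one strictly gains. Here $h$ strictly gains if it has a free seat,
and otherwise it compares $d$ with its worst doctor.
\item A closed hospital $h$ and $\ell_h$ doctors, each of whom weakly prefers $h$
to her assignment. Here the strict gain is that of $h$, which opens.
\end{itemize}
For strict preferences, this is the stability of~\cite{BFIM,BH}. If all lower
quotas are one, it is the strong stability of~\cite{IMS}.

\begin{theorem}\label{thm:quota}
If all lower quotas are at most two, then we can find a strongly stable
matching, or decide that none exists, in polynomial time. The upper quotas and
the lengths of lists and ties are arbitrary.
\end{theorem}
\begin{proof}
A hospital with $\ell_h=1$ follows the quota rule. A hospital with $\ell_h=2$
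accepts two kinds of tuples. The \emph{open} tuples are those of the quota rule
with $|X(t)|\ge2$. The \emph{closed} tuples have $X(t)=\emptyset$ and at most
one entry other than $+$. The matched sets of the solutions are exactly the
strongly stable matchings. Linear optimization over these rules is easy: guess
the threshold and the number of matched edges, choose these edges greedily, and
treat the closed tuples directly.

We verify (C1), and ($\med$) with $\lambda=0$. Lemma~\ref{lem:quota} covers the
quota rules, and all pairs and triples of open tuples. Two closed tuples have
$q=0$. If $t$ is closed and $u$ is open, then $q(t,u)\ge|X(u)|-2\ge0$. Equality
holds only if $|X(u)|=2$, and $t$ has $-$ at one edge of $X(u)$ and $+$
everywhere else. Three kinds of tight triples remain.
\begin{itemize}
\item All three tuples are closed. An entry of the median other than $+$
requires two such entries among the arguments, and they have at most three in
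total. So the median is closed.
\item Two tuples are closed, and the third matches $\{e,f\}$. The median is $+$
outside $\{e,f\}$. If the closed tuples coincide, it equals them. Otherwise it
matches both $e$ and $f$, and is open.
\item One tuple is closed, with $-$ at $e$. The open tuples $u,u'$, taken in
their order in the triple, both match $e$. The median is $u\vee u'$, which is
open by Lemma~\ref{lem:quota}.
\end{itemize}

By Lemma~\ref{lem:algorithm}, it remains to test consistency. An open tuple and
a closed tuple never have the same signs. Consider the tuples of a quota rule
with given signs, and let $Z$ be the set of ports of sign zero. If $|Z|\le c$,
the matched set must be $Z$. Otherwise it must consist of $c$ best elements of
$Z$, and either all or none of these choices are accepted. Hence every nonempty
tie system is described by fixing some coordinates and prescribing the sum of
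the others. The same is true of its faces. We obtain this description of
$T_v^\sigma$ by optimizing over $F_v$. Consistency is then a bipartite
$b$-matching problem in which some edges have only one constrained end, and it
can be solved by network flow.
\end{proof}

\section{Proof of Lemma~\ref{lem:completion}}
\label{sec:completion}

For (i), the list consists of one $2$-item violating (C1). Its charge is
positive by \eqref{eq:phi}. For (ii), we use the given list. By symmetry, we may
assume that the distinguished item has a hospital rule. We construct an instance
together with $r$ solutions.

\paragraph{Unfinished ports.}
Create one agent for each item, and give it its $i$th tuple in solution $i$. For
each port $e$ of a doctor created in this way, attach a new ordinary hospital
with three further ports and the preference
\[
f_N\succ e\sim f_Z\succ f_P .
\]
In solution $i$, match it by $f_N$, $e$, $f_Z$ or $f_P$ according as $i$ lies in
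$N_e$, $M_e$, $Z_e\setminus M_e$ or $P_e$. Give each unmatched port the sign of
its comparison with the matched one. This agrees with the states already on $e$.

These $r$ tuples are pairwise tight. By Lemma~\ref{lem:quota} and
\eqref{eq:phi}, they have $\Phi_j=0$ for all $j$. Hence the contribution of
$f_N,f_Z,f_P$ to $\Phi_j$ is the negative of that of $e$.

Call a port \emph{unfinished} if it has no second end yet. All unfinished ports
now belong to hospitals, and their contributions to
$(\Phi_1,\dots,\Phi_{r-1})$ add up to the total charge.

\paragraph{Completing the instance.}
Take $r!$ copies of this partial instance, one for each permutation $\pi$ of
$[r]$. In solution $i$, the copy $\pi$ receives the states of index $\pi(i)$.
For each unfinished port $e$, we treat its $r!$ copies as follows. All new
agents are ordinary.
\begin{description}
\item[Case 1.] $M_e=\emptyset$. Attach to each copy a doctor who prefers a new
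hospital of degree one. In every solution she is matched to that hospital, and
she allows every unmatched state on the port.

\item[Case 2.] $M_e\ne\emptyset$ and $Z_e=[r]$. In each of the $r$ solutions,
exactly $n_e=r!\,|M_e|/r$ copies are matched. Attach a doctor to each copy, and
join all these doctors to $r!-n_e$ new hospitals. All these agents are
indifferent among their edges. Each of the $r$ solutions extends to them, with
sign zero on all their edges.

\item[Case 3.] $M_e\ne\emptyset$ and $Z_e\ne[r]$. Then $|Z_e|\le2$. If
$M_e=Z_e$, each copy forms a \emph{bundle} by itself. Otherwise the copies $\pi$
and $\rho\circ\pi$ form a bundle, where $\rho$ transposes the two elements of
$Z_e$. In both cases there are $r!\,|M_e|/|Z_e|$ bundles. The ports in a bundle
have the same sets $P$ and $Z$, and their sets $M$ partition $Z$.
\end{description}

Regard each bundle as an arc from $P$ to $P\cup Z$ in an acyclic digraph on the
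subsets of $[r]$. For $j\in[r-1]$, sum the in-degree minus the out-degree over
all sets of size $j$. By the definition of $\Phi_j$, the result is $r!$ times
the $j$th coordinate of the total charge, since the ports in Cases~1 and~2
contribute nothing to $\Phi_j$. Moreover, the digraph is invariant under
permutations of $[r]$, so sets of equal size have equal degrees.

Hence, in (ii), every set other than $\emptyset$ and $[r]$ has equal in-degree
and out-degree, and the arcs decompose into paths from $\emptyset$ to $[r]$. In
(i), the in-degree exceeds the out-degree at both singletons. The arcs then
decompose into paths starting at $\emptyset$, at least one of which ends at a
singleton.

Create one doctor for each path. Her indifference classes, from best to worst,
are the bundles along the path. If $i$ belongs to the set $Z$ of one of these
bundles, then in solution $i$ that bundle has sign zero and contains exactly one
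matched edge. The earlier bundles have state $-$ and the later ones have state
$+$. If $i$ belongs to no such set, then all her edges have state $-$. In both
cases she accepts the tuple. We have thus obtained an instance of $\SSM(\Gamma)$
with $r$ solutions.

In (i), a path ending at a singleton gives a doctor of degree one who is matched
in exactly one of the two solutions. This proves (i).

\paragraph{Averaging.}
We now prove (ii). Let $O$ select the $k$th largest sign. Since $O$ is
admissible, there is a solution $w$ whose sign on each edge is the $k$th largest
of the signs in our $r$ solutions. Let $u$ be the restriction of $w$ to a
uniformly random one of the $r!$ copies of the distinguished hospital. Then
$u\in R$, and $u$ has the signs of $O(t^1,\dots,t^r)$. Every $t^i$ occurs at
that copy in one of the $r$ solutions, so Lemma~\ref{lem:conservation} shows
that $u$ is tight with every $t^i$.

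Let $e$ be a port with $s(u_e)=0$. In Case~1, no copy of $e$ is matched in $w$.
In Case~2, all edges of the attached agents have sign zero in $w$. So all these
agents are matched, and exactly $n_e$ copies of $e$ are matched.

In Case~3, a bundle has sign zero in $w$ if and only if $|P|<k\le|P|+|Z|$. Each
path contains exactly one such bundle. Its doctor is incident to an edge of sign
zero, so she is matched, necessarily within that bundle. Hence every bundle of
$e$ contains exactly one edge matched in $w$.

In all three cases, exactly $r!\,|M_e|/|Z_e|$ copies of $e$ are matched in $w$.
Therefore $\Pr[u_e=\m]=|M_e|/|Z_e|$. \qed

\end{document}
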